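# Representation of the forward optimized certainty equivalent via a utility at infinity under bounded risk tolerance

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward optimized certainty equivalent (forward OCE) of Liang, Sun and Zariphopoulou values claims of all maturities without reference to a terminal utility. We show that under their standing assumptions, which bound the risk tolerance above and away from zero, it nevertheless has one. Normalized along an optimal wealth process, the forward criterion converges under its own pricing measure to a random *utility at infinity*. The normalized forward OCE of every bounded claim, whatever its maturity, is the classical hedged OCE of this single utility. Conversely, every normalized random utility with the same bounds arises in this way. This parametrizes the regular forward criteria of an incomplete Brownian market, with no Markovian, homothetic or time-monotone structure.

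Within this class, the valuation at time zero determines the pricing measure and the utility at infinity, and it is recursive exactly for exponential criteria with replicable risk tolerance. We also find its large-maturity limit for claims on a factor that is an ergodic diffusion under the pricing measure. The upper bound on risk tolerance cannot be dropped. For a constant nonzero market price of risk, among time-monotone criteria with compactly supported Widder measure, only the exponential ones have a static forward OCE.

## 1. Introduction

This work concerns the relation between forward and classical valuation in incomplete markets. The optimized certainty equivalent of Ben-Tal and Teboulle [3] assigns to a claim $P$ the value $\sup_r\{r+\mathbb E[u(P-r)]\}$. Liang, Sun and Zariphopoulou [10] replace $u$ by a forward performance process and allow hedging. The resulting forward OCE is not tied to any horizon. They recover the classical OCE for unhedgeable claims when the market price of risk and the forward volatility both vanish.

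We ask how far the two notions differ in general. *Given a forward OCE, are there one probability measure and one state-dependent utility whose classical hedged OCE reproduces it at all maturities simultaneously?*

There are reasons to expect a negative answer. A forward criterion usually has no finite limit in time, as the example $-e^{-x+\theta^2t/2}$ shows. Žitković [17, Section 1] observes that forward criteria on a finite horizon correspond to their terminal values, and names the lack of such a value on $[0,\infty)$ as an obstacle to characterizing them. The static construction of maturity-independent risk measures in [16, Section 3.3.2] needs a martingale measure equivalent to $\mathbb P$ on the infinite horizon, which already excludes the Black–Scholes model.

The closest positive results concern constant risk aversion. There, forward prices are classical indifference prices in the presence of a maturity-dependent endowment, and their reference measure does not depend on the horizon (Anthropelos [1]; see also Chong et al. [4]). Classifications of forward criteria are available in the time-monotone case [13], in the exponential case [17], and for factor-form criteria under completeness or homotheticity [2, 14]. El Karoui and Mrad [6] describe smooth criteria through the entire flows of their optimal wealths and state price densities.

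### 1.1 Main contributions

*A terminal utility for forward criteria*

The answer is positive for every criterion satisfying the standing assumptions of [10]. Let $X^*$ be the optimal wealth with initial marginal utility one, and let $\mathbb Q$ have density process $U_x(t,X_t^*)$. This measure is typically singular to $\mathbb P$. We prove that

$$
\Phi(y)=\lim_{t\to\infty}\frac{U(t,X^*_t+y)-U(t,X^*_t)}{U_x(t,X^*_t)}
$$

exists $\mathbb Q$-a.s., and that the normalized forward OCE at time zero equals

$$
\sup_{r,\,G}\big\{r+\mathbb E^{\mathbb Q}[\Phi(P+G-r)]\big\},
$$

where $G$ runs over bounded trading gains (Theorem 3.1).

Conversely, the optimal wealth, the pricing measure and $\Phi$ can be prescribed independently, subject to the risk tolerance bounds. Together with an additive martingale, they parametrize the regular criteria of Definition 2.1 bijectively (Theorem 3.2). Centering at a wealth process and changing measure correspond to the benchmark and market view of Musiela and Zariphopoulou [12]. To our knowledge, the limit $\Phi$ and the recovery of the criterion from it are new.

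*Consequences and limits of the representation*

The representation extends the forward OCE to perpetual claims (Proposition 3.4). It shows exactly what the valuation reveals about the investor (Theorem 4.1) and when it is recursive (Theorem 4.2). In a single ergodic factor model, it yields a large-maturity limit for non-exponential and non-Markovian criteria (Theorem 4.4). Finally, Theorem 5.1 exhibits forward OCEs with unbounded risk tolerance that have no static representation under any measure.

Section 2 fixes the model, and Section 3 states the representation and its converse. Section 4 contains the applications, Section 5 treats time-monotone criteria, and Section 6 concludes. Proofs are collected in the appendices.

## 2. Background results

### 2.1 The incomplete market

Let $W=(W^1,W^2)$ be the coordinate process on $C([0,\infty);\mathbb R^2)$ under the Wiener measure $\mathbb P$. We use the natural augmentation $(\mathcal F_t)$ of its filtration [15], which adds only subsets of countable unions of null sets observable in finite time. This changes nothing on finite horizons. It ensures that every positive martingale with mean one is the density process of a unique probability measure on $\mathcal F_\infty$.

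As in [10], the interest rate is zero and one stock, driven by $W^1$, has a bounded progressive market price of risk $\theta$. Gains from trading are the integrals $\int\pi\,dB^1$, where $dB^1=\theta\,dt+dW^1$.

The admissible set $\mathcal A_{[t,T]}$ consists of the progressive $\pi$ for which $\int_t^\cdot\pi\,dW^1$ is a BMO martingale on $[t,T]$. Let $\mathcal B$ be the set of processes that belong to $\mathcal A_{[0,T]}$ for every $T$. For $q\in\mathcal B$, put

$$
M^q=\mathcal E\Big(-\int\theta\,dW^1-\int q\,dW^2\Big),\qquad dB^2=q\,dt+dW^2,
$$

and let $\mathbb Q^q$ have density process $M^q$. Under $\mathbb Q^q$, the process $B=(B^1,B^2)$ is a Brownian motion with the predictable representation property. The BMO condition under $\mathbb Q^q$ defines the same sets $\mathcal A_{[t,T]}$ [7, Theorem 3.6]. If $\int_0^\infty\theta_t^2\,dt=\infty$, then $\mathbb Q^q\perp\mathbb P$ on $\mathcal F_\infty$.

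For $0\le t\le T\le\infty$, let $\mathcal G_{t,T}$ be the space of terminal values of uniformly bounded processes $\int_t^{\cdot\wedge T}\pi\,dB^1$. For $T=\infty$ the limit is taken under the measure $\mathbb Q^q$ in use. We write $L=\bigcup_{T<\infty}L^\infty(\mathcal F_T)$.

### 2.2 Forward criteria with bounded risk tolerance

Fix $0<C_l\le C_u$. Let $\mathcal U$ be the set of $f\in C^1(\mathbb R)$ with $f'>0$ and

$$
\frac{k}{C_u}\le\ln f'(y)-\ln f'(y+k)\le\frac{k}{C_l},\qquad y\in\mathbb R,\ k\ge0. \tag{2.1}
$$

For smooth $f$, this says that $C_l\le -f'/f''\le C_u$. Let $d$ be a bounded metric for locally uniform convergence, and set

$$
\mathcal U_K=\{f\in\mathcal U:\ |f(0)|+|\ln f'(0)|\le K\},\qquad \tilde f(z)=\sup_y\,(f(y)-yz).
$$

Thus $\mathcal U_0$ consists of the utilities with $f(0)=0$ and $f'(0)=1$. It contains $e_c(y)=c(1-e^{-y/c})$ for $c\in[C_l,C_u]$.

**Definition 2.1.** An adapted field $U(t,x)$, right-continuous in $t$, is a *regular forward criterion* if the following hold.

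(i) $U(t,\cdot)\in\mathcal U$ for all $t\ge0$.

(ii) For $0\le t\le T<\infty$ and $\xi\in\bigcap_pL^p(\mathcal F_t)$,

$$
U(t,\xi)=\operatorname*{ess\,sup}_{\pi\in\mathcal A_{[t,T]}}\mathbb E^{\mathbb P}\Big[U\Big(T,\xi+\int_t^T\pi\,dB^1\Big)\Big|\mathcal F_t\Big]. \tag{2.2}
$$

(iii) There are $x_0\in\mathbb R$ and $\pi^*,q^*\in\mathcal B$ such that, with $X^*=x_0+\int\pi^*dB^1$, the process $N_t=U(t,X_t^*)$ is a $\mathbb P$-martingale and $U_x(t,X^*_t)=M^{q^*}_t$.

Every criterion satisfying the standing assumptions of [10] is regular. Indeed, (i) is part of their Assumption 2.3. Property (iii) follows from their Lemma 3.3 and Remark 3.4, with bounded $\pi^*$ and $q^*$, on choosing $x_0$ with $U_x(0,x_0)=1$. We do not require their additional smoothness or their volatility bound. As in [17], we impose (2.2) only at deterministic dates.

Strict concavity makes $X^*$ unique, and hence also $q^*$ and $N$. We write $M=M^{q^*}$ and call $\mathbb Q=\mathbb Q^{q^*}$ the *pricing measure* of $U$.

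### 2.3 Forward and static OCE

For $P\in L^\infty(\mathcal F_T)$, let $u^P(t,\xi;T)$ be the right-hand side of (2.2) with $P$ added to the terminal wealth. For a positive $\mathcal F_t$-measurable deflator $\eta$, the forward OCE and its normalization [10, Section 5.2] are

$$
F(t,P;\eta,T)=\operatorname*{ess\,sup}_{\xi\in\bigcap_pL^p(\mathcal F_t)}\big(u^P(t,\xi;T)-\xi\eta\big),
$$

$$
\tilde F(t,P;\eta,T)=F(t,P;\eta,T)-F(t,0;\eta,T).
$$

**Definition 2.2.** The forward OCE is *static* if there exist

- a probability measure $\hat{\mathbb Q}$ on $\mathcal F_\infty$, absolutely continuous with respect to $\mathbb P$ on each $\mathcal F_t$, and
- an $\mathcal F_\infty$-measurable random concave nondecreasing function $\Psi$, with $\Psi(x)\in L^1(\hat{\mathbb Q})$ for all $x\in\mathbb R$,

such that, for all $T<\infty$ and $P\in L^\infty(\mathcal F_T)$,

$$
\tilde F(0,P;1,T)=\sup\Big\{r+\mathbb E^{\hat{\mathbb Q}}[\Psi(P+G-r)]:\ r\in\mathbb R,\ G\in\bigcup_{S<\infty}\mathcal G_{0,S}\Big\}. \tag{2.3}
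$$

Hedged OCEs of this form are known on fixed horizons; see, for example, [5, Section 5.1].

## 3. The utility at infinity

By a *random utility* we mean an $\mathcal F_\infty$-measurable random element of $\mathcal U_K$, for some constant $K$. For an $\mathcal F_T$-measurable random utility $\Psi$ and $t\le T\le\infty$, define the classical value function

$$
\mathcal S_{t,T}\Psi(y)=\operatorname*{ess\,sup}_{G\in\mathcal G_{t,T}}\mathbb E^{\mathbb Q}[\Psi(y+G)\mid\mathcal F_t]. \tag{3.1}
$$

It is again a random utility, by Lemma A.2.

### 3.1 Static representation

For a regular criterion $U$, define the $\mathcal U_0$-valued process $(\Phi_t)$ by

$$
U(t,x)=N_t+M_t\,\Phi_t(x-X_t^*). \tag{3.2}
$$

**Theorem 3.1.** *Let $U$ be a regular forward criterion with pricing measure $\mathbb Q$.*

*(i) As $t\to\infty$, $\Phi_t$ converges $\mathbb Q$-a.s. to a random element $\Phi$ of $\mathcal U_0$, and $\Phi_t=\mathcal S_{t,\infty}\Phi$ for every $t$.*

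*(ii) Let $t\le T<\infty$, $P\in L^\infty(\mathcal F_T)$ and $f=\mathcal S_{t,\infty}[\Phi(\cdot+P)]$. Then*

$$
u^P(t,\xi;T)=N_t+M_tf(\xi-X^*_t),\qquad F(t,P;\eta,T)=N_t-\eta X_t^*+M_t\tilde f(\eta/M_t).
$$

*(iii) The forward OCE is static, and $\tilde F(0,P;1,T)=O(P)$, where*

$$
O(P):=\sup_{r\in\mathbb R,\ G\in\mathcal G_{0,\infty}}\big\{r+\mathbb E^{\mathbb Q}[\Phi(P+G-r)]\big\}. \tag{3.3}
$$

We call $\Phi$ the *utility at infinity* of $U$. Its existence comes from supermartingale convergence. The equality $\Phi_t=\mathcal S_{t,\infty}\Phi$ says that no value is lost in the limit, and its proof uses both bounds in (2.1).

### 3.2 Parametrization of regular criteria

**Theorem 3.2.** *Choose $X=x_0+\int\pi\,dB^1$ with $\pi\in\mathcal B$, a process $q\in\mathcal B$, a continuous $\mathbb P$-martingale $N$, and an $\mathcal F_\infty$-measurable random element $\Phi$ of $\mathcal U_0$. With $\mathcal S$ computed under $\mathbb Q^q$, the field*

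$$
U(t,x)=N_t+M^q_t\,(\mathcal S_{t,\infty}\Phi)(x-X_t)
$$

*has a version which is a regular forward criterion. It satisfies $X^*=X$ and $q^*=q$, and its utility at infinity is $\Phi$.*

*The map $(X,q,N,\Phi)\mapsto U$ is a bijection onto the regular forward criteria. Here processes are identified as usual, and $\Phi$ is identified up to $\mathbb Q^q$-null sets.*

**Remark 3.3.** Two cases are explicit. If $\Phi$ is $\sigma(B^2)$-measurable, then $\Phi_t(y)=\mathbb E^{\mathbb Q}[\Phi(y)\mid\mathcal F_t]$, because $\Phi'(y)$ is a feasible dual variable in Lemma A.2. If $\Phi$ is $\sigma(B^1)$-measurable, then $\tilde\Phi_t(z)=\mathbb E^{\mathbb Q}[\tilde\Phi(z)\mid\mathcal F_t]$, because $-\tilde\Phi'(z)$ is replicable. Thus unhedgeable uncertainty about $\Phi$ averages the utilities, while hedgeable uncertainty averages their conjugates.

The dependence on the datum at infinity is continuous, uniformly over maturities.

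**Proposition 3.4.** *Fix $q\in\mathcal B$ and $K>0$. Consider (3.3) for $\mathcal U_0$-valued $\Phi$ and $\mathcal F_\infty$-measurable $P$ with $|P|\le K$. It is a uniformly continuous function of $(\Phi,P)$ for the distance $\mathbb E^{\mathbb Q}[d(\Phi^1,\Phi^2)+|P^1-P^2|]$.*

Consequently, (3.3) is the unique extension of the normalized forward OCE from $L$ to $L^\infty(\mathcal F_\infty)$ that is continuous under bounded convergence in $\mathbb Q$-probability. The extension covers claims arriving at unbounded stopping times, which lie outside the domain used in [10, 16].

## 4. Applications to the forward OCE

Throughout this section the criteria are regular.

### 4.1 What the valuation determines

**Theorem 4.1.** *For two regular forward criteria, the following are equivalent.*

*(a) The functionals $O$ coincide on $L$.*

*(b) The pricing measures coincide, and so do the utilities at infinity.*

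*(c) The normalized forward OCEs coincide at all dates and for all deflators.*

One date and one deflator therefore determine the whole dynamic valuation. On the other hand, the valuation carries no information about the investor's optimal portfolio without the claim. By Theorem 3.2, every $\pi^*\in\mathcal B$ is compatible with it.

### 4.2 Recursivity

The forward OCE satisfies a dynamic programming principle in which the deflator is a state variable. One may ask for more, namely that a claim can be replaced by its value at an intermediate date. Fix positive $\mathcal F_t$-measurable deflators $\eta_t$, and put

$$
c_t(P)=\tilde F(t,P;\eta_t,T)/\eta_t,\qquad P\in L.
$$

This does not depend on the choice of a sufficiently large $T$.

**Theorem 4.2.** *The identity $O(P)=O(c_t(P))$ holds for all $t>0$ and $P\in L$ if and only if $\Phi=e_R$ for a random variable $R\in[C_l,C_u]$ with $R-\mathbb E^{\mathbb Q}[R]\in\mathcal G_{0,\infty}$.*

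These are the exponential criteria with replicable risk tolerance of [17]. The theorem is an analogue of the characterization of entropic risk measures by Kupper and Schachermayer [9], with hedging and without law invariance.

### 4.3 Large-maturity behavior

Consider the factor model of [10, Section 4.2], in which $\theta_t=\theta(V_t)$ and

$$
dV_t=l(V_t)\,dt+\rho\,dW^1_t+\sqrt{1-\rho^2}\,dW_t^2.
$$

**Assumption 4.3.** We have $q^*_t=\kappa(V_t)$, and $b=l-\rho\theta-\sqrt{1-\rho^2}\,\kappa$ is locally Lipschitz with $\limsup_{|v|\to\infty}b(v)\operatorname{sgn}v<0$.

Under $\mathbb Q$, the factor is then an ergodic diffusion with drift $b$. We denote its invariant law by $\mu$. The assumption places no restriction on $\Phi$ or $X^*$.

**Theorem 4.4.** *Let Assumption 4.3 hold, and let $g$ be bounded and continuous. For each deterministic $f\in\mathcal U_0$, the limit*

$$
\Gamma f(y)=\lim_{T\to\infty}\ \sup_{G\in\mathcal G_{0,T}}\mathbb E^{\mathbb Q}\big[f(y+G+g(V_T))\big]
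$$

*exists and does not depend on $V_0$. The map $\Gamma$ is continuous from $\mathcal U_0$ into some $\mathcal U_K$. With $\Gamma\Phi$ defined state by state,*

$$
\lim_{T\to\infty}\tilde F(0,g(V_T);1,T)=\sup_{r\in\mathbb R,\ G\in\mathcal G_{0,\infty}}\big\{r+\mathbb E^{\mathbb Q}[(\Gamma\Phi)(G-r)]\big\}.
$$

A long-dated claim thus acts as a change in the utility at infinity.

**Remark 4.5.** For $|\rho|<1$, the distortion formula of [11] gives $\Gamma e_R=e_R(\cdot+c(R))$, where

$$
c(R)=-\frac{R}{1-\rho^2}\ln\int e^{-(1-\rho^2)g/R}\,d\mu.
$$

If $\Phi=e_R$ with $R$ measurable with respect to $B^1$, the limit is $\mathbb E^{\mathbb Q}[c(R)]$. This is the price of a claim on the investor's own eventual risk tolerance. For the Markovian criteria with constant risk aversion studied in [4], convergence is known with an exponential rate. Theorem 4.4 gives no rate, but allows any $\Phi$.

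## 5. Time-monotone criteria: forward OCEs that are not static

Let $\theta\neq0$ be constant. Let $\nu$ be a finite positive measure with compact support, with $\nu((-\infty,0])>0$ and $\nu([0,\infty))>0$. A time-monotone criterion with Widder measure $\nu$ (see [13]) is a deterministic $U$ whose conjugate satisfies

$$
\tilde U_t+\tfrac12\theta^2z^2\tilde U_{zz}=0,\qquad \tilde U_{zz}(t,z)=\int z^{-1-a}e^{a(1-a)\theta^2t/2}\,\nu(da). \tag{5.1}
$$

The conditions on $\nu$ make $U(t,\cdot)$ finite, strictly increasing and strictly concave on $\mathbb R$.

**Theorem 5.1.** *Such a criterion satisfies (2.2). Its forward OCE is static if and only if $\nu$ is concentrated at $0$, that is, if and only if $U$ is exponential.*

For $\nu=\delta_0+\delta_1$, the risk tolerance $z\tilde U_{zz}$ is at least one and the forward OCE is not static. Hence self-generation and a lower bound on risk tolerance do not suffice for a static representation.

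## 6. Conclusions

A regular forward criterion is the value function of a classical infinite-horizon problem, after centering at its optimal wealth and passing to its pricing measure. Its forward OCE is the hedged OCE of that problem. Non-exponential time-monotone criteria show that the forward notion is strictly more general once risk tolerance is unbounded above.

Two questions remain open here. We have not determined whether an upper bound on risk tolerance alone implies some form of static representation. Nor have we characterized the data $\Phi$ for which Theorem 3.2 gives the additional smoothness and the volatility bound assumed in [10].

# Appendices

## A. Auxiliary results

Fix $q\in\mathcal B$ and $\mathbb Q=\mathbb Q^q$. In the appendices, $\mathbb E$ and $\mathbb E_t$ denote expectation and $\mathcal F_t$-conditional expectation under $\mathbb Q$. Constants $C$ depend only on $K,C_l,C_u$. We put $h(z)=z\ln z-z+1$.

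**Lemma A.1.**

*(i) A function $f$ belongs to $\mathcal U$ if and only if for each $y$ there is $p(y)>0$ with*

$$
p(y)\,e_{C_l}(k)\le f(y+k)-f(y)\le p(y)\,e_{C_u}(k),\qquad k\in\mathbb R. \tag{A.1}
$$

*(ii) For $f\in\mathcal U$ and $z,\lambda>0$,*

$$
C_l\,z\,h(\lambda)\le\tilde f(\lambda z)-\tilde f(z)-(\lambda-1)z\tilde f'(z)\le C_u\,z\,h(\lambda). \tag{A.2}
$$

*(iii) The set $\mathcal U_K$ is compact, and $f\mapsto\tilde f$ is continuous from $\mathcal U_K$ to $C([0,b])$ for every $b$. On $\mathcal U_K$,*

$$
C^{-1}h-C\le\tilde f\le C(1+h),\qquad |z\tilde f'(z)|\le C(1+h(z)). \tag{A.3}
$$

*On $\mathcal U_0$ we have $C_lh\le\tilde f\le C_uh$.*

**Proof.** (i) Integrating (2.1) gives (A.1) with $p=f'$. Conversely, (A.1) forces $f'=p$. Add (A.1) at $(y,k)$ and at $(y+k,-k)$, and use $e_c(-k)=-e^{k/c}e_c(k)$. For $k>0$ this gives $e^{k/C_u}\le p(y)/p(y+k)\le e^{k/C_l}$, which is (2.1).

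(ii) The function $-\tilde f'$ is the inverse of $f'$. It is therefore locally Lipschitz, and $C_l\le z\tilde f''(z)\le C_u$ a.e. Integrate twice.

(iii) Compactness follows from the Arzelà–Ascoli theorem applied to $\ln f'$. At $z_0=f'(0)$ we have $\tilde f(z_0)=f(0)$ and $\tilde f'(z_0)=0$. Hence (A.2) gives the bounds on $\tilde f$, and $|\tilde f'(z)|\le C_u(K+|\ln z|)$. The last estimate confines the maximizer defining $\tilde f(z)$, for $z>0$, to a fixed compact interval. It also makes the conjugates equicontinuous on $[0,b]$. Continuity follows. ∎

Let $\mathcal Z_{t,T}$ be the set of $\mathcal F_T$-measurable $Z\ge0$ with $\mathbb Eh(Z)<\infty$ and $\mathbb E[ZG]=0$ for all $G\in\mathcal G_{t,T}$. The last condition says that the martingale $Z_s=\mathbb E_sZ$ has no $dB^1$ component on $[t,T]$. It implies $\mathbb E_t[ZG]=0$.

Part (i) of the next lemma is standard duality; compare [17, Theorem 3.12]. Part (ii) is a real-line counterpart of the inheritance of risk aversion bounds in [8]. We give proofs because we need the case $T=\infty$.

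**Lemma A.2.** *Let $t\le T\le\infty$, and let $\Psi$ be an $\mathcal F_T$-measurable random element of $\mathcal U_K$.*

*(i) We have $\mathcal S_{t,T}\Psi(y)\le\mathbb E_t[\tilde\Psi(Z)+yZ]$ for all $Z\in\mathcal Z_{t,T}$. For each $y$, equality holds for some $Z$.*

*(ii) $\mathcal S_{t,T}\Psi$ has a version with values in $\mathcal U_C$. For this version, (3.1) remains valid when $y$ is a finite $\mathcal F_t$-measurable random variable.*

*(iii) If $T<\infty$, the value (3.1) is unchanged when $\mathcal G_{t,T}$ is replaced by $\{\int_t^T\pi\,dB^1:\pi\in\mathcal A_{[t,T]}\}$.*

*(iv) For $s\le t$, we have $\mathcal S_{s,T}\Psi=\mathcal S_{s,t}\mathcal S_{t,T}\Psi$.*

**Proof.** Write $f=\mathcal S_{t,T}\Psi$. Gains can be pasted along $\mathcal F_t$-measurable sets, so the family in (3.1) is directed upwards.

*Part (i).* The inequality is Fenchel's. For equality we may shift $\Psi$ and take $y=0$.

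The functional $I(Y)=\mathbb E\Psi(Y)$ is concave, increasing, norm-continuous and bounded above on $L^\infty(\mathcal F_T)$. Put $m=\sup_{\mathcal G_{t,T}}I=\mathbb Ef(0)$. By the Hahn–Banach theorem, there is a continuous linear functional $\Lambda$ vanishing on $\mathcal G_{t,T}$ such that $I\le m+\Lambda$. It is positive because $I$ is increasing.

If $A_n\downarrow\emptyset$ and $a>0$, then

$$
a\Lambda(1_{A_n})\le m-I(-a1_{A_n})\longrightarrow m-I(0).
$$

Letting $a\to\infty$ shows that $\Lambda$ is countably additive, with a density $Z\geq 0$. Maximizing $\Psi(x)-Zx$ pointwise over $|x|\le n$ and using monotone convergence gives $\mathbb E\tilde\Psi(Z)\le m$. By (A.3), $Z\in\mathcal Z_{t,T}$. Since $f(0)\le\mathbb E_t\tilde\Psi(Z)$ and $\mathbb Ef(0)=m$, equality holds a.s.

*Part (ii).* Fix a rational $y$, let $Z$ be optimal in (i), and put $p=\mathbb E_tZ$. Let $D=\mathbb E_t[Z(\tilde\Psi'(Z)+y)]$, the integrand being zero where $Z=0$. Testing with $\lambda Z$ and using (A.2), we get

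$$
f(y+k)\le f(y)+(\lambda-1)D+p\,(C_uh(\lambda)+\lambda k).
$$

Taking $k=0$ and $\lambda\to1$ from both sides gives $D=0$. The choice $\lambda=e^{-k/C_u}$ then gives the upper bound in (A.1).

Next, choose $G_n$ with $\mathbb E_t\Psi(y+G_n)\uparrow f(y)$, and put $p_n=\mathbb E_t\Psi'(y+G_n)$. By (A.1) for $\Psi$,

$$
f(y+k)\ge\mathbb E_t\Psi(y+G_n)+p_n\,e_{C_l}(k).
$$

Comparison with the upper bound, for small rational $k$ of either sign, gives $p_n\to p$ a.s. Hence (A.1) holds a.s. for all rational $y$ and $k$, with $p(y)\ge0$.

We also have $\mathbb E_t\Psi(y)\le f(y)\le\mathbb E_t\tilde\Psi(1)+y\le C+y$. Thus $f$ is not constant, and (A.1) forces $p(y)>0$. The argument of Lemma A.1(i) shows that $f$ and $p$ extend continuously to $\mathbb R$, with $f\in\mathcal U$.

The same bounds give $|f(0)|\le C$, $f(1)-f(0)\le C$, and $f(-k)-f(0)\le-1$ for a fixed large $k$. By (A.1), $|\ln f'(0)|\le C$. Finally, (3.1) holds for rational-valued random $y$ by pasting, and for general $y$ by monotonicity and the continuity of $f$.

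*Part (iii).* Bounded martingales are BMO, so the new set contains $\mathcal G_{t,T}$. Conversely, let $Y=\int_t^\cdot\pi\,dB^1$ be BMO. By the John–Nirenberg inequality, $\sup|Y|$ has an exponential moment. Young's inequality then gives $Z\sup|Y|\in L^1$ for $Z\in\mathcal Z_{t,T}$, and localization gives $\mathbb E_t[ZY_T]=0$. With the optimal $Z$, we obtain $\mathbb E_t\Psi(y+Y_T)\le f(y)$. This extends to random $y$ as in (ii).

*Part (iv).* Splitting a gain at time $t$ gives one inequality. For the other, fix $G\in\mathcal G_{s,t}$, choose $G_n\in\mathcal G_{t,T}$ with $\mathbb E_t\Psi(y+G+G_n)\uparrow f(y+G)$, and apply $\mathbb E_s$. ∎

**Lemma A.3.** *On $\mathcal U_K$-valued random utilities, the map $\Psi\mapsto\mathcal S_{0,\infty}\Psi$ is uniformly continuous from the distance $\mathbb E\,d(\Psi^1,\Psi^2)$ to $d$.*

**Proof.** Shifts are uniformly continuous on $\mathcal U_K$, and the functions in $\mathcal U_C$ are equi-Lipschitz on compact sets. It is therefore enough to treat the value at $y=0$.

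Let $Z$ be the dual optimizer for $\Psi^1$, and let $Z^*=\sup_sZ_s$. Comparison with the constant $1$ gives $\mathbb Eh(Z)\le C$. Doob's $L\log L$ inequality then gives $\mathbb EZ^*\le C$. Fix a constant $a_0\ge e$ exceeding this bound.

For $a\ge a_0$, let $\tau$ be the first time that $Z_s$ reaches $a$. Then $Z_\tau\in\mathcal Z_{0,\infty}$, so optimality yields

$$
\mathbb E[\tilde\Psi^1(Z);\tau<\infty]\le\mathbb E[\tilde\Psi^1(a);\tau<\infty].
$$

By (A.3),

$$
\psi(a):=\mathbb E[1+h(Z);Z>a]\le C\,a\ln a\ \mathbb Q(Z^*\ge a).
$$

Divide by $a\ln a$ and integrate over $[a_0,b]$. Since $\psi$ is nonincreasing,

$$
\psi(b)\,(\ln\ln b-\ln\ln a_0)\le C\,\mathbb EZ^*\le C.
$$

Testing the problem for $\Psi^2$ with $Z$, we conclude that

$$
\mathcal S_{0,\infty}\Psi^2(0)-\mathcal S_{0,\infty}\Psi^1(0)\le\mathbb E\sup_{[0,b]}|\tilde\Psi^2-\tilde\Psi^1|+\frac{C}{\ln\ln b-\ln\ln a_0}.
$$

Choose $b$ large, apply Lemma A.1(iii), and exchange the roles of $\Psi^1$ and $\Psi^2$. ∎

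Let $\mathcal D^t$ be the set of random variables $1+\int_t^Tn\,dB^2$, with $T<\infty$, whose martingale is bounded and bounded away from zero. Put $\mathcal D=\mathcal D^0$.

For $0<a<1<b$, let $\zeta_n$ be a function of $B^2_{n+1}-B^2_n$ that equals $a$ with probability $w=(b-1)/(b-a)$ and equals $b$ otherwise. It has mean one, so $\zeta_n\in\mathcal D^n$. For $Y\in L^1(\mathcal F_\infty)$,

$$
\mathbb E[Y1_{\{\zeta_n=a\}}]\longrightarrow w\,\mathbb EY, \tag{A.4}
$$

because $\mathbb E_nY\to Y$ in $L^1$ and $\zeta_n$ is independent of $\mathcal F_n$.

**Lemma A.4.** *Let $\varphi$ be an $\mathcal F_\infty$-measurable random $C^1$ function on $(0,\infty)$, uniformly bounded on compact sets. If $Z\mapsto\mathbb E\varphi(Z)$ is affine on $\mathcal D$, then $\varphi$ is a.s. affine.*

**Proof.** Take $Z=1+\lambda1_A(\zeta_n-1)$, where $A\in\mathcal F_s$, $n\ge s$ and $\lambda\in[0,1]$. Let $n\to\infty$ and use (A.4). Since $s$ and $A$ are arbitrary, the function

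$$
\lambda\mapsto w\varphi(1+\lambda(a-1))+(1-w)\varphi(1+\lambda(b-1))
$$

is a.s. affine. Its derivative at zero vanishes, so $w\varphi(a)+(1-w)\varphi(b)=\varphi(1)$. This holds a.s. for all rational $a<1<b$, and hence $\varphi$ is affine. ∎

## B. Proofs

### B.1 Proof of Theorem 3.1

*Step 1.* Consider any field of the form (3.2) with $\Phi_t$ adapted and $\mathcal U_0$-valued. Since $\Phi_T\le C_u$, all conditional expectations below are defined in $[-\infty,\infty)$. Bayes' rule, the substitution $\pi\mapsto\pi-\pi^*$ and Lemma A.2(iii) give

$$
u^P(t,\xi;T)=N_t+M_t\,\mathcal S_{t,T}[\Phi_T(\cdot+P)](\xi-X^*_t). \tag{B.1}
$$

In particular, (2.2) is equivalent to

$$
\Phi_t=\mathcal S_{t,T}\Phi_T,\qquad t\le T<\infty. \tag{B.2}
$$

*Step 2.* By (B.2), $\Phi_t(y)$ is a right-continuous $\mathbb Q$-supermartingale. It lies between $e_{C_l}(y)$ and $e_{C_u}(y)$, so it converges a.s. for each rational $y$. By compactness of $\mathcal U_0$, we get $\Phi_t\to\Phi\in\mathcal U_0$ a.s.

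For $G\in\mathcal G_{t,\infty}$, (B.2) gives $\Phi_t(y)\ge\mathbb E_t\Phi_T(y+\mathbb E_TG)$. Bounded convergence yields $\Phi_t\ge\mathcal S_{t,\infty}\Phi$.

*Step 3.* Let $Z\in\mathcal Z_{t,\infty}$ be the dual optimizer for $\mathcal S_{t,\infty}\Phi(y)$. Then $Z_T\in\mathcal Z_{t,T}$, so

$$
\Phi_t(y)\le\mathbb E_t[\tilde\Phi_T(Z_T)+yZ_T].
$$

By Lemma A.1(iii), $\tilde\Phi_T(Z_T)\to\tilde\Phi(Z)$ a.s., and

$$
0\le\tilde\Phi_T(Z_T)\le C_uh(Z_T)\le C_u\mathbb E_Th(Z).
$$

The right-hand side is uniformly integrable, so the convergence holds in $L^1$. Therefore

$$
\Phi_t(y)\le\mathbb E_t[\tilde\Phi(Z)+yZ]=\mathcal S_{t,\infty}\Phi(y),
$$

which proves (i).

*Step 4.* For $P\in L^\infty(\mathcal F_T)$, part (i) and Lemma A.2(ii) give $\mathcal S_{T,\infty}[\Phi(\cdot+P)]=\Phi_T(\cdot+P)$. By Lemma A.2(iv), (B.1) is then the first formula in (ii).

The second formula follows by conjugation. The essential supremum is already obtained over the variables $\xi=X_t^*+y$ with $y$ rational, and these have all moments.

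Finally, $\tilde\Phi_0(1)=0$, so $\tilde F(0,P;1,T)=\tilde f(1)=O(P)$. By bounded convergence, finite-horizon gains give the same supremum in (3.3). This proves (iii). ∎

### B.2 Proof of Theorem 3.2

Put $\Phi_t=\mathcal S_{t,\infty}\Phi$. By Lemma A.2, $\Phi_t\in\mathcal U$, equation (B.2) holds, and

$$
\mathbb E_t\Phi(y)\le\Phi_t(y)\le\mathbb E_t\tilde\Phi(z)+yz,\qquad z>0. \tag{B.3}
$$

Taking $z=1$ gives $\Phi_t(y)\le y$ and $\Phi_t(0)=0$. Hence $\Phi_t\in\mathcal U_0$.

For each $y$, the process $\Phi_t(y)$ is a bounded supermartingale. For $s>t$ and $G\in\mathcal G_{t,\infty}$,

$$
\mathbb E\Phi_s(y+\mathbb E_sG)\ge\mathbb E\Phi(y+G).
$$

As $s\downarrow t$, we have $\mathbb E_sG\to0$ boundedly. Taking the supremum over $G$ shows that $t\mapsto\mathbb E\Phi_t(y)$ is right-continuous. We may thus choose right-continuous versions for rational $y$, and extend them to a right-continuous $\mathcal U_0$-valued process.

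By Step 1 of B.1, $U$ satisfies (2.2). Moreover, $U(t,X_t)=N_t$ and $U_x(t,X_t)=M_t^q$, so $U$ is regular. Letting $t\to\infty$ in (B.3) and minimizing over rational $z$ gives $\Phi_t\to\Phi$ a.s.

The criterion determines $X^*$, $q^*$, $N$ and its utility at infinity, so the map is injective. It is surjective by Theorem 3.1(i). ∎

### B.3 Proof of Proposition 3.4

The map $(f,x)\mapsto f(\cdot+x)$ is uniformly continuous on the compact set $\mathcal U_0\times[-K,K]$, with values in some $\mathcal U_{K'}$. The number $O(P)$ is the conjugate of $\mathcal S_{0,\infty}[\Phi(\cdot+P)]$ evaluated at $1$. The claim follows from Lemmas A.3 and A.1(iii). ∎

### B.4 Proof of Theorem 4.1

Theorem 3.1(ii) shows that (b) implies (c), and (c) clearly implies (a).

Assume (a). For $P\in L$ we have $\mathbb E\,e_{C_l}(P)\le O(P)\le\mathbb EP$. Hence $\mathbb EP=\lim_{\varepsilon\downarrow0}O(\varepsilon P)/\varepsilon$, and the pricing measures coincide.

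For $Z\in\mathcal D$, we claim that

$$
\alpha(Z):=\sup_{P\in L}\big(O(P)-\mathbb E[ZP]\big)=\mathbb E\tilde\Phi(Z). \tag{B.4}
$$

Fenchel's inequality gives the upper bound. For the lower bound, use $O(P)\ge\mathbb E\Phi(P)$ with $P=-\mathbb E_T\tilde\Phi'(Z)$, and let $T\to\infty$.

Thus $\varphi=\tilde\Phi^1-\tilde\Phi^2$ satisfies $\mathbb E\varphi(Z)=0$ on $\mathcal D$. It is affine by Lemma A.4. Since $\varphi(1)=\varphi'(1)=0$, it vanishes, which proves (b). ∎

### B.5 Proof of Theorem 4.2

By Theorem 3.1(ii), $c_t$ is monotone and local on $\mathcal F_t$-measurable sets. It satisfies $c_t(0)=0$ and $c_t(P+c)=c_t(P)+c$ for $c\in L^\infty(\mathcal F_t)$. In particular, $|c_t(P)|\le\|P\|_\infty$.

**Sufficiency.** Put $R_t=\mathbb E_tR$. In (3.1), replace $G$ by $G+y(R/R_t-1)$, which also belongs to $\mathcal G_{t,\infty}$. This gives

$$
\mathcal S_{t,\infty}[e_R(\cdot+P)](y)=R_t-e^{-y/R_t}\operatorname*{ess\,inf}_{G}\mathbb E_t\big[Re^{-(G+P)/R}\big]=e_{R_t}(y+c)
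$$

for some $\mathcal F_t$-measurable $c$. For $P=0$ we have $c=0$, because $\Phi_t\in\mathcal U_0$. Conjugation then shows that $c=c_t(P)$ in general. So $P$ and $c_t(P)$ have the same value function at time $t$, and Lemma A.2(iv) gives $O(P)=O(c_t(P))$.

**Necessity.** *Step 1.* Let $Z\in\mathcal D\cap L^\infty(\mathcal F_t)$ and $Z'\in\mathcal D^t$. By the assumed identity,

$$
O(P)-\mathbb E[ZZ'P]=\big(O(c_t(P))-\mathbb E[Zc_t(P)]\big)+\mathbb E\big[Z(c_t(P)-\mathbb E_t[Z'P])\big].
$$

Adding elements of $L^\infty(\mathcal F_t)$ to $P$ makes $c_t(P)$ arbitrary and leaves the last term unchanged. The two terms can therefore be maximized separately.

The supremum of the first does not depend on $Z'$. By locality, the supremum of the second is $\mathbb E[Z\beta]$, where

$$
\beta=\operatorname*{ess\,sup}_{P\in L}\big(c_t(P)-\mathbb E_t[Z'P]\big).
$$

Both suprema are nonnegative, and they are finite by (B.4). Subtracting the case $Z'=1$, we find that

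$$
Z\mapsto\mathbb E[\tilde\Phi(ZZ')-\tilde\Phi(Z)]\quad\text{is affine on }\mathcal D\cap L^\infty(\mathcal F_t). \tag{B.5}
$$

*Step 2.* Take $Z'=\zeta_n$ and let $n\to\infty$. Since $t$ is arbitrary, (A.4) and Lemma A.4 show that

$$
\Delta(z)=w\tilde\Phi(az)+(1-w)\tilde\Phi(bz)-\tilde\Phi(z)
$$

is a.s. affine. By continuity, this holds simultaneously for all $a<1<b$. Since $\Delta(0+)=0$, we have $\Delta(z)=z\Delta(1)$. Dividing by $w$ and letting $b\downarrow1$ gives

$$
\tilde\Phi(az)-\tilde\Phi(z)+(1-a)z\tilde\Phi'(z)=z\tilde\Phi(a).
$$

Differentiation in $a$ yields $\tilde\Phi'(az)=\tilde\Phi'(a)+\tilde\Phi'(z)$ for $a<1$ and $z>0$. By continuity, $\tilde\Phi'=R\ln$ for some random $R\in[C_l,C_u]$. That is, $\tilde\Phi=Rh$ and $\Phi=e_R$.

*Step 3.* We have

$$
h(ZZ')-h(Z)=(Z'-1)Z\ln Z+Zh(Z').
$$

By (B.5), the map $Z\mapsto\mathbb E[R(Z'-1)Z\ln Z]$ is affine. Evaluate it at $Z_\pm=1\pm\frac12\operatorname{sgn}B^2_t$, whose midpoint is $1$. Since $Z_+\ln Z_++Z_-\ln Z_-$ is a positive constant, we get $\mathbb E[R(Z'-1)]=0$.

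This holds for all $t>0$ and $Z'\in\mathcal D^t$. Hence the bounded martingale $\mathbb E_sR$ has no $dB^2$ component, and $R-\mathbb ER\in\mathcal G_{0,\infty}$. ∎

### B.6 Proof of Theorem 4.4

*Step 1.* Under $\mathbb Q$, the factor solves

$$
dV=b(V)\,dt+\rho\,dB^1+\sqrt{1-\rho^2}\,dB^2.
$$

By Assumption 4.3, this diffusion is nonexplosive and positive recurrent. Its law converges to $\mu$ in total variation from every initial point.

The solutions $V^v$ and $V^0$, started at $v$ and $0$ with the same noise, are ordered and have the same limit law. Hence $\mathbb E|\arctan V^v_\ell-\arctan V_\ell^0|\to0$ as $\ell\to\infty$. By tightness,

$$
m_\ell(v):=\mathbb E|g(V^v_\ell)-g(V^0_\ell)|\longrightarrow0.
$$

Let $P_{T,\ell}$ be the value of $g$ at time $T$ along the solution started from $0$ at time $T-\ell$. The Markov property and dominated convergence give

$$
\lim_{T\to\infty}\mathbb E|g(V_T)-P_{T,\ell}|=\int m_\ell\,d\mu\longrightarrow0\qquad(\ell\to\infty). \tag{B.6}
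$$

*Step 2.* For $f\in\mathcal U_0$, let $\Gamma_\ell f=\mathcal S_{0,\ell}[f(\cdot+g(V^0_\ell))]$, computed in the natural filtration of a two-dimensional Brownian motion. By Lemmas A.2 and A.3, $\Gamma_\ell$ is continuous from $\mathcal U_0$ into a set $\mathcal U_K$ that does not depend on $\ell$.

Transport the gains and dual variables of this problem to the increments of $B$ on $[T-\ell,T]$. They become elements of $\mathcal G_{T-\ell,\infty}$ and $\mathcal Z_{T-\ell,\infty}$ that are independent of $\mathcal F_{T-\ell}$. The gains give a lower bound, and Lemma A.2(i) gives the matching upper bound, in

$$
\mathcal S_{T-\ell,\infty}[f(\cdot+P_{T,\ell})]=\Gamma_\ell f.
$$

Now let $\Psi$ be $\mathcal F_s$-measurable with finitely many values in $\mathcal U_0$, and let $T\ge s+\ell$. By pasting and Jensen's inequality,

$$
\mathcal S_{T-\ell,\infty}[\Psi(\cdot+P_{T,\ell})]=\Gamma_\ell\Psi=\mathcal S_{T-\ell,\infty}[\Gamma_\ell\Psi].
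$$

Write $\mathcal S=\mathcal S_{0,\infty}$. Lemma A.2(iv) gives $\mathcal S[\Psi(\cdot+P_{T,\ell})]=\mathcal S[\Gamma_\ell\Psi]$.

Such $\Psi$ are dense in probability among all $\mathcal U_0$-valued random utilities. The continuity in Lemma A.3 is uniform, so for every $\mathcal U_0$-valued $\Psi$,

$$
\lim_{T\to\infty}\mathcal S[\Psi(\cdot+P_{T,\ell})]=\mathcal S[\Gamma_\ell\Psi].
$$

*Step 3.* By (B.6) and Lemma A.3, there are numbers $\varepsilon_\ell\to0$, independent of $\Psi$, with

$$
\limsup_{T\to\infty}d\big(\mathcal S[\Psi(\cdot+g(V_T))],\ \mathcal S[\Gamma_\ell\Psi]\big)\le\varepsilon_\ell. \tag{B.7}
$$

For deterministic $\Psi=f$, this implies $d(\Gamma_\ell f,\Gamma_{\ell'}f)\le\varepsilon_\ell+\varepsilon_{\ell'}$. Hence $\Gamma_\ell$ converges uniformly to a continuous map $\Gamma$, which does not depend on $V_0$. By (B.7), $\Gamma f$ is the limit in the statement, since trading after $T$ adds nothing for deterministic $f$.

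Finally, take $\Psi=\Phi$ in (B.7) and let $\ell\to\infty$. We obtain $\mathcal S[\Phi(\cdot+g(V_T))]\to\mathcal S[\Gamma\Phi]$. Evaluating the conjugates at $1$ completes the proof. ∎

### B.7 Proof of Theorem 5.1

Take $q=0$, $M=M^0$ and $\mathbb Q=\mathbb Q^0$.

*Step 1.* By (5.1) and the compact support of $\nu$, the process $\tilde U(t,zM_t)$ is a $\mathbb P$-martingale for each $z>0$. Fenchel's inequality gives $u^0(t,\cdot;T)\le U(t,\cdot)$.

The payoff $-\tilde U_z(T,zM_T/M_t)$, truncated at $\pm n$, is a bounded function of $B^1_T-B^1_t$. It is therefore a constant plus an element of $\mathcal G_{t,T}$. Letting $n\to\infty$ shows that the conjugate of the concave function $u^0(t,\cdot;T)$ is at least $\tilde U(t,z)$. This proves (2.2).

If $\nu$ is concentrated at $0$, then $U$ is exponential and regular, and Theorem 3.1 applies. For the converse, suppose that (2.3) holds.

*Step 2.* For $Z\in\mathcal D\cap L^\infty(\mathcal F_T)$,

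$$
\alpha_T(Z):=\sup_{P\in L^\infty(\mathcal F_T)}\big(\tilde F(0,P;1,T)-\mathbb E[ZP]\big)=\mathbb E^{\mathbb P}[\tilde U(T,M_TZ)]-\tilde U(0,1).
$$

The upper bound is Fenchel's inequality. For the lower bound, take zero initial wealth and no trading, maximize pointwise over $|P|\le n$, and let $n\to\infty$. In particular, $\alpha_T(1)=0$.

For $A\in\mathcal F_s$, put $Z_\pm=1\pm\frac121_A\operatorname{sgn}(B^2_{s+1}-B^2_s)$. By (5.1),

$$
M_t\tilde U_{zz}(t,zM_t)=\int z^{-1-a}\,\mathcal E(a\theta B^1)_t\,\nu(da).
$$

Taking second differences in $z$, we obtain for $T\ge s+1$

$$
\alpha_T(Z_+)+\alpha_T(Z_-)=\mathbb E[1_AJ_T]=\mathbb E[1_AJ_s], \tag{B.8}
$$

where $J$ is the $\mathbb Q$-martingale

$$
J_t=\int k_a\,\mathcal E(a\theta B^1)_t\,\nu(da),\qquad k_a=\int_{1/2}^{3/2}\Big(\tfrac12-|z-1|\Big)z^{-1-a}\,dz>0.
$$

*Step 3.* By (2.3), and because $\mathbb EZ=1$ and $\mathbb E[ZG]=0$, the numbers $\alpha_T(Z)$ increase to

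$$
\alpha(Z)=\sup_{Y\in L}\big(\mathbb E^{\hat{\mathbb Q}}\Psi(Y)-\mathbb E[ZY]\big).
$$

Let $m=\mathbb Q+\hat{\mathbb Q}$, with densities $\phi=d\mathbb Q/dm$ and $\hat\phi=d\hat{\mathbb Q}/dm$. Every bounded $\mathcal F_\infty$-measurable variable is a bounded $m$-a.e. limit of elements of $L$. Dominated convergence and pointwise maximization therefore give

$$
\alpha(Z)=\int\Xi(Z)\,dm,\qquad \Xi(z)=\sup_x\big(\hat\phi\Psi(x)-\phi zx\big)\ge\hat\phi\Psi(0).
$$

Since $\alpha(1)=0$, we have $\Xi(1)\in L^1(m)$. Thus (B.8) becomes

$$
\mathbb E[1_AJ_s]=\int_A\big(\Xi(\tfrac32)+\Xi(\tfrac12)-2\Xi(1)\big)\,dm.
$$

The integrand is nonnegative, does not depend on $s$ or $A$, and vanishes where $\phi=0$. It therefore equals $\phi H$ for some $H\ge0$, and taking $A=\Omega$ shows that $H\in L^1(\mathbb Q)$. Hence $J_s=\mathbb E_sH$, and $J$ is uniformly integrable.

*Step 4.* Fix $\delta>0$. Since $B_t^1/t\to0$, the contribution of $\{|a|\ge\delta\}$ to $J_t$ tends to zero a.s. By Fatou's lemma and uniform integrability,

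$$
\int k_a\,\nu(da)=\mathbb EJ_\infty\le\int_{|a|<\delta}k_a\,\nu(da).
$$

As $k_a>0$ and $\delta$ is arbitrary, $\nu$ is concentrated at $0$. ∎

## References

[1] M. Anthropelos, Forward exponential performances: pricing and optimal risk sharing, SIAM J. Financial Math., 5 (2014), pp. 626–655.

[2] L. Avanesyan, M. Shkolnikov and R. Sircar, Construction of a class of forward performance processes in stochastic factor models, and an extension of Widder's theorem, Finance Stoch., 24 (2020), pp. 981–1011.

[3] A. Ben-Tal and M. Teboulle, An old-new concept of convex risk measures: the optimized certainty equivalent, Math. Finance, 17 (2007), pp. 449–476.

[4] W. F. Chong, Y. Hu, G. Liang and T. Zariphopoulou, An ergodic BSDE approach to forward entropic risk measures: representation and large-maturity behavior, Finance Stoch., 23 (2019), pp. 239–273.

[5] A. Doldi and M. Frittelli, Entropy martingale optimal transport and nonlinear pricing-hedging duality, arXiv:2005.12572.

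[6] N. El Karoui and M. Mrad, An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE, SIAM J. Financial Math., 4 (2013), pp. 697–736.

[7] N. Kazamaki, Continuous Exponential Martingales and BMO, Lecture Notes in Math. 1579, Springer, Berlin, 1994.

[8] D. Kramkov and M. Sîrbu, On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, Ann. Appl. Probab., 16 (2006), pp. 1352–1384.

[9] M. Kupper and W. Schachermayer, Representation results for law invariant time consistent functions, Math. Financ. Econ., 2 (2009), pp. 189–210.

[10] G. Liang, Y. Sun and T. Zariphopoulou, Representation of forward performance criteria with random endowment via FBSDE and its application to forward optimized certainty equivalent, arXiv:2401.00103, version of October 2025.

[11] M. Musiela and T. Zariphopoulou, An example of indifference prices under exponential preferences, Finance Stoch., 8 (2004), pp. 229–239.

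[12] M. Musiela and T. Zariphopoulou, Portfolio choice under dynamic investment performance criteria, Quant. Finance, 9 (2009), pp. 161–170.

[13] M. Musiela and T. Zariphopoulou, Portfolio choice under space-time monotone performance criteria, SIAM J. Financial Math., 1 (2010), pp. 326–365.

[14] S. Nadtochiy and M. Tehranchi, Optimal investment for all time horizons and Martin boundary of space-time diffusions, Math. Finance, 27 (2017), pp. 438–470.

[15] J. Najnudel and A. Nikeghbali, A new kind of augmentation of filtrations, ESAIM Probab. Stat., 15 (2011), pp. S39–S57.

[16] T. Zariphopoulou and G. Žitković, Maturity-independent risk measures, SIAM J. Financial Math., 1 (2010), pp. 266–288.

[17] G. Žitković, A dual characterization of self-generation and exponential forward performances, Ann. Appl. Probab., 19 (2009), pp. 2176–2210.
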